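# How Many Caps Does It Take to Tell Permutations from the Sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large $q$, how well can an intersection of $m$ spherical caps distinguish a random permutation of a vector in $\mathbb R^q$ from a uniform point on the $(q-2)$-sphere through its permutations? Let $D_m^*$ be the largest difference between the two probabilities when the vector is chosen most favorably. Suppose that $m/q\to\alpha$ and $m\le q^{2-\gamma}$ for a fixed $\gamma>0$. We show that $D_m^*$ converges to $\alpha/2$ if $\alpha\le1$, to the root of $p+p^\alpha=1$ if $1\le\alpha\le2$, and to $(\sqrt5-1)/2$ if $2\le\alpha\le\infty$. Shifted normal quantiles attain these limits. For $m=q^k$ with $k$ fixed, $1-D_m^*$ lies asymptotically between $(k+1)^{-6}$ and $Ck^{-c}$. Thus $D_m^*\to0$ exactly when $m=o(q)$, while $D_m^*\to1$ exactly when $m$ grows faster than every power of $q$.

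## 1. Can a few caps detect a random permutation?

Let $\mathcal M=\{v\in\mathbb R^q\mid\sum v_i=0\}$, and call a nonzero $y\in\mathcal M$ a *configuration*. Let $X$ be a uniformly random permutation of $y$, and let $U$ be uniform on the sphere $\{v\in\mathcal M\mid\|v\|=\|y\|\}$. Let $\mathcal K_m$ be the class of intersections of at most $m$ halfspaces, each open or closed. Define
$$D_m(y)=\sup_{K\in\mathcal K_m}\big|\Pr[X\in K]-\Pr[U\in K]\big|,\qquad D_m^*=\inf_yD_m(y).$$
Thus $D_m$ is the discrepancy over intersections of $m$ caps or, by taking complements, over unions of $m$ caps.

Perlman [P1], [P2] studied $D_1$, calling a sequence of configurations *asymptotically permutation-uniform* (APU) if $D_1\to0$. For the evenly spaced configuration he found $2q$ caps that contain no permutation yet cover almost all of the sphere ([P1], Proposition 3.2 and Remark 3.3). In our notation, $D_{2q}\to1$ for that configuration. He also conjectured, tentatively, that no APU sequence exists ([P1], Question 4). We ask how much of this survives a better choice of $y$.

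*Question 1: How many caps are needed to detect some nonuniformity in every configuration, and how much do they detect?*

*Question 2: How many are needed to separate every configuration from the sphere almost perfectly?*

For $0<s\le1$ put $q_s=q-1+2s$, and define the *shifted normal configuration* $y^s$ by
$$y^s_j=\Phi^{-1}\Big(\frac{j-1+s}{q_s}\Big),\qquad j=1,\dots,q,$$
where $\Phi$ is the standard normal distribution function. These are Blom's scores [B]. Up to scale, $y^1$ is the normal configuration of [P1]. Write $\alpha_1=\min(\alpha,1)$, $\alpha_2=\min(\alpha,2)$, $\kappa=(\sqrt5-1)/2$, and
$$\Theta(\alpha,s)=\max\big\{1-e^{-s\alpha_2},\ e^{-s\alpha_1}-1+\alpha_1\big\}.\tag{1}$$

**Theorem 1.1.** *Suppose that $m/q\to\alpha\in[0,\infty]$ and $1\le m\le q^{2-\gamma}$ for a fixed $\gamma>0$. Then $D_m(y^s)\to\Theta(\alpha,s)$ for each fixed $s\in(0,1]$, and*
$$D_m^*\to\Psi(\alpha):=\begin{cases}\alpha/2,&0\le\alpha\le1,\\ \text{the root }p\in(0,1)\text{ of }p+p^\alpha=1,&1\le\alpha\le2,\\ \kappa,&2\le\alpha\le\infty.\end{cases}$$
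*The limit $\Psi(\alpha)$ is attained by $y^s$ for a suitable $s$. On the other hand, $\liminf D^*_{q^2}>\kappa$.*

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for each fixed integer $k\ge1$,*
$$1-Ck^{-c}\le\liminf_{q\to\infty}D^*_{q^k}\le\limsup_{q\to\infty}D_{q^k}(y^1)\le1-(k+1)^{-6}.$$

Since $D_m^*$ is nondecreasing in $m$, both thresholds follow.

**Corollary 1.3.** *$D_m^*\to0$ if and only if $m=o(q)$, and $D_m^*\to1$ if and only if $\log m/\log q\to\infty$.*

The closest earlier work is of two kinds. Hájek [H] coupled permutations with independent samples through their ranks. The case $m=1$ of Theorem 1.1 can be deduced from that coupling, and we use it for the nonextreme components. There are also limit theorems and pseudorandom constructions for polytopes with many facets [HKM], [CCK], [OST]. From these we take the use of Nazarov's inequality and the splitting of a facet normal into large and small coordinates. They concern independent summands or the discrete cube. We know of no earlier determination of $D_m^*$ for growing $m$.

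**Remark 1.4.** With $m=1$, Theorem 1.1 says that $y^1$ is APU, so Question 4 of [P1] has an affirmative answer. This conflicts with Propositions 5.1 and 5.3 of the preprint [P1]. Their proofs use an expansion of $\Phi^{-1}(q/(q+1))$ in which $q+1$ is multiplied by $\sqrt{4\pi\log(q+1)}$, whereas it should be divided by this factor. After correction, the bound stated there to be $o(1)$ has order $\sqrt{\log q}$. $\square$

## 2. Comparison with normal vectors.

Because $D_m$ is scale invariant, we always assume $\|y\|=\sqrt q+O(1)$. No rescaling of $y^s$ is needed, since comparison with $\int_0^1(\Phi^{-1})^2=1$ gives $\|y^s\|^2=q+O(\log q)$. Write $\bar\Phi=1-\Phi$, let $e_i$ be the coordinate vectors, and let $Z$ be standard normal in $\mathbb R^q$. Three known facts will be used.

First, let $w_1,\dots,w_m$ be unit vectors and put
$$f(v)=\max_{a\le m}\,(w_a'v-t_a).\tag{2}$$
Nazarov's inequality ([N]; see [CCK], Lemma A.1) states that
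$$\Pr[\,|f(Z)|\le\eta\,]\le C\eta\sqrt{\log(2m)}\qquad(\eta>0).\tag{3}$$

Second, we may take $U=\|y\|\tilde Z/\|\tilde Z\|$, where $\tilde Z$ is the projection of $Z$ on $\mathcal M$. The factor $\|y\|/\|\tilde Z\|$ is $1+O_p(q^{-1/2})$, and the mean of the $Z_i$ is $O_p(q^{-1/2})$. Suppose that $m$ is at most a fixed power of $q$, and that each $w_a$ lies in $\mathcal M$ or equals some $\pm e_i$. Then, uniformly in $f$,
$$|f(U)-f(Z)|\le\max_a|w_a'(U-Z)|=O_p\big(\sqrt{(\log q)/q}\big).\tag{4}$$
By (3), the probabilities of $\{f\le0\}$ under $U$ and $Z$ then differ by $o(1)$.

Third, let $\bar\Phi(\ell)=1/q$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For fixed $n$, the largest components $U_{(1)}\ge U_{(2)}\ge\cdots$ satisfy
$$\big(\ell(U_{(j)}-\ell)\big)_{j\le n}\xrightarrow{d}(-\log\Gamma_j)_{j\le n},\tag{5}$$
jointly with an independent copy of this limit for $-U$. This is classical for $Z$ [LLR] and passes to $U$ by (4). Recall also that $q\bar\Phi(t_q)\to r\in[0,\infty]$ if and only if $\ell(t_q-\ell)\to-\log r$.

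## 3. No configuration can hide its extreme components.

For $\alpha>0$, the first entry in (1) increases with $s\in[0,\infty]$ and the second decreases. They agree at
$$s=-\alpha^{-1}\log(1-\alpha/2)\quad(\alpha\le1),\qquad s=-\log\Psi(\alpha)\quad(\alpha\ge1).$$
These values lie in $(0,\log2]$, and they give
$$\min_{0\le s\le\infty}\Theta(\alpha,s)=\Psi(\alpha).\tag{6}$$

**Proposition 3.1.** *If $m/q\to\alpha>0$, then $\liminf D_m^*\ge\Psi(\alpha)$ and $\liminf D_m(y^s)\ge\Theta(\alpha,s)$.*

**Proof.** Given any sequence of configurations, pass to a subsequence along which
$$q\bar\Phi(y_{\max})\to r_+,\qquad q\bar\Phi(-y_{\min})\to r_-\tag{7}$$
in $[0,\infty]$. Replacing $y$ by $-y$ if necessary, assume $r:=r_+\le r_-$. Choose index sets $I_\pm$ with $|I_+|=\min(m,q)$ and $|I_+|+|I_-|=\min(m,2q)$. The set
$$\{v\mid v_i\le y_{\max}\ (i\in I_+),\ \ v_i\ge y_{\min}\ (i\in I_-)\}$$
always contains $X$. By (3), (4) and the independence of the $Z_i$, it contains $U$ with probability at most $e^{-r\alpha_2}+o(1)$.

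The set $\{v\mid v_i<y_{\max}\ (i\in I_+)\}$ contains $X$ with probability at most $1-|I_+|/q$, and contains $U$ with probability $e^{-r\alpha_1}+o(1)$. Hence $D_m(y)\ge\Theta(\alpha,r)-o(1)$. Now apply (6), and note that $r=s$ for $y^s$. $\square$

Let $T_n(v)$ denote the sum of the $n$ largest components of $v$. It is permutation invariant and is a maximum of $\binom qn$ linear functions.

**Proposition 3.2.** $\liminf D^*_{q^2}>\kappa$.

**Proof.** Suppose that $D_{q^2}(y)\le\kappa+o(1)$ along a subsequence. We may assume (7), and also $q\bar\Phi(y_{(2)})\to r_2\ge r_+$, where $y_{(2)}$ is the second largest component. Apply (5) to the sets
$$\{\max v_i<y_{\max}\},\qquad\{\min v_i>y_{\min}\},\qquad Q=[y_{\min},y_{\max}]^q.$$
This gives $e^{-r_\pm}\le\kappa$ and $e^{-r_+-r_-}\ge1-\kappa=\kappa^2$. Therefore $r_+=r_-=r:=-\log\kappa$.

If $r_2=r$, the set $\{T_2<T_2(y)\}$ never contains $X$, while its limiting probability under $U$ is $\Pr[\Gamma_1\Gamma_2>r^2]>\Pr[\Gamma_1>r]=\kappa$.

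If $r_2>r$, the set $Q\cap\{T_2\le T_2(y)\}$ always contains $X$, while its limiting probability under $U$ is $\kappa\Pr[\Gamma_1\ge r,\ \Gamma_1\Gamma_2\ge rr_2]<\kappa^2$.

Both sets belong to $\mathcal K_{q^2}$, so either case is a contradiction. $\square$

## 4. A polytope sees only a few extremes at a time.

Fix $s\in(0,1]$, an integer $k\ge1$ and $\gamma>0$. In this section $y=y^s$ and $m\le q^{k+1-\gamma}$.

To bound $D_m(y)$ it suffices to consider $K=\{f\le0\}$, with $f$ as in (2) and all $w_a\in\mathcal M$. Indeed, $X$ and $U$ lie in $\mathcal M$, and an open halfspace is an increasing union of closed ones. All estimates below are uniform in $f$, and "w.h.p." means with probability $1-o(1)$.

We build $X$ and $Z$ from a common vector without extreme components. Put
$$J=\lceil(\log q)^6\rceil,\qquad\epsilon=1/\log q,\qquad u(r)=\bar\Phi^{-1}(r/q_s).$$
Let $B$ have independent $N(0,1)$ components conditioned on $|B_i|\le u(J)$. A *point* is a triple $p=(i,\pm,r)$, consisting of a position $i\le q$, a sign and a *depth* $r\in(0,J]$. For a finite collection $\omega$ of points set
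$$d_p=(\pm u(r)-B_i)e_i,\qquad B[\omega]=B+\sum_{p\in\omega}d_p.$$
When the positions are distinct, $B[\omega]$ is $B$ with those components overwritten by the values $\pm u(r)$.

We compare two random collections, each independent of $B$:

- In $\zeta$, the depths of each sign are $s,\,s+1,\dots,s+J-1$.
- In $\xi$, the depths of the two signs form independent unit-rate Poisson processes on $(0,J]$.

In both, the positions are independent and uniform given the depths. Finally, define
$$F(\omega)=\max\{f(B[S])\mid S\subseteq\omega,\ |S|\le k\}.$$
By convexity, $F(\omega)$ is also the maximum of $f(B+\sum\theta_pd_p)$ over all $\theta\in[0,1]^\omega$ with at most $k$ nonzero entries. Increasing the depth of $p$ multiplies $d_p$ by a number in $[0,1]$. Hence
$$F\text{ does not increase when points are deleted or their depths are increased.}\tag{8}$$

**Lemma 4.1.** *There are couplings under which, w.h.p., $|f(X)-F(\zeta)|\le\epsilon$ and $|f(Z)-F(\xi)|\le\epsilon$.*

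**Proof.** *Step 1: $Z$ and $B[\xi]$.* A copy of $Z$ is obtained by overwriting each $B_i$ independently, with probability $2J/q_s$, by $\pm u(r)$ with uniform sign and depth. The Poisson approximation to these overwrites has total variation error $O(J^2/q)$. So we may arrange that $Z=B[\xi]$ w.h.p.

*Step 2: $X$ and $B[\zeta]$.* The positions in $\zeta$ are distinct w.h.p.; condition on this. The overwritten values are exactly the $J$ largest and $J$ smallest components of $y$. Place the other components of $y$ in the remaining positions, in the same relative order as the corresponding $B_i$. The result is a uniform permutation $X$. Moreover, $X-B[\zeta]$ is a uniform permutation of the vector $\delta$ of differences listed by rank, and this permutation is independent of $\delta$.

Let $B_{(l)}$ be the $l$th largest of the $q-2J$ remaining $B_i$. The values $q_s\bar\Phi(B_i)$ are uniform on $[J,q_s-J]$. By Chernoff's bound, w.h.p. and simultaneously for all $l$,
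$$q_s\bar\Phi(B_{(l)})=J+l+O\big(\sqrt{l\log q}+\log q\big).$$
The corresponding value for the matched component of $y$ is $J+l-1+s$. The ratio of the two is $1+O(\sqrt{(\log q)/J})$. Since $|(\log\bar\Phi)'|$ is bounded away from zero on $[-1,\infty)$, the upper half of the ranks have $|\delta_j|=O((\log q)^{-5/2})$. The lower half is symmetric. Thus w.h.p. $\max|\delta_j|\le\eta:=(\log q)^{-2}$.

The components of a random permutation of a fixed vector are negatively associated [JP]. Hence Hoeffding's inequality holds for their sums with weights of one sign. Apply it to the positive and negative parts of $w_a$, and use $\sum_iw_{ai}=0$. For $\delta$ as above,
$$\Pr\big[\,|w_a'(X-B[\zeta])|>2x\bigm|\delta\,\big]\le4e^{-x^2/(2\eta^2)}.$$
A union bound over $a$ gives $|f(X)-f(B[\zeta])|=O((\log q)^{-3/2})$ w.h.p.

*Step 3: $f(B[\omega])$ and $F(\omega)$, for $\omega=\zeta$ or $\xi$.* Condition on everything except the positions. W.h.p. there are at most $3J$ points, all of depth at least $q^{-1/2}$, and then $\|d_p\|\le4\sqrt{\log q}$.

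Call a point at position $i$ *heavy for $a$* if $|w_{ai}|>(\log q)^{-8}$. For given $a$ this has probability at most $\pi=(\log q)^{16}/q$. The points that are not heavy for $a$ contribute to $w_a'B[\omega]$ terms of total absolute value at most $\epsilon'=O((\log q)^{-3/2})$.

The probability that some $a$ has more than $k$ heavy points is at most $m(3J\pi)^{k+1}=o(1)$. Otherwise, let $a$ attain the maximum in $f(B[\omega])$, and take $S$ to be its set of heavy points. This gives $F(\omega)\ge f(B[\omega])-\epsilon'$.

Conversely, for each $S$ with $|S|\le k$, let $a(S)$ be the first index attaining the maximum in $f(B[S])$. It is independent of the positions outside $S$. So, except with probability $(3J+1)^k\cdot3J\pi=o(1)$, there is no $S$ for which a point outside $S$ is heavy for $a(S)$. Then $f(B[\omega])\ge F(\omega)-\epsilon'$.

The errors in Steps 2 and 3 are $o(\epsilon)$, which proves the lemma. $\square$

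By Lemma 4.1 and (3),
$$\Pr[\,|F(\xi)|\le\eta_q\,]\to0\quad\text{whenever }\eta_q=o\big((\log q)^{-1/2}\big).\tag{9}$$
For a level $t$, define the conditional probabilities
$$\mu=\Pr[F(\zeta)\le t\mid B],\qquad\sigma=\Pr[F(\xi)\le t\mid B].$$

**Proposition 4.2.** $\displaystyle\big|\Pr[X\in K]-\Pr[U\in K]\big|\le\max_{t=\pm\epsilon}\mathrm E|\mu-\sigma|+o(1)$.

**Proof.** Lemma 4.1 gives
$$\Pr[F(\zeta)\le-\epsilon]-o(1)\le\Pr[X\in K]\le\Pr[F(\zeta)\le\epsilon]+o(1).$$
By (4), Lemma 4.1 and (9), $\Pr[U\in K]=\Pr[F(\xi)\le t]+o(1)$ for both $t=\epsilon$ and $t=-\epsilon$. $\square$

No anticoncentration of $X$ was needed here. This matters, because $X$ can lie on the boundary of $K$ with probability one.

If $f(B)>t$, then $\mu=\sigma=0$. From now on we work on the event $f(B)\le t$, and set all auxiliary random variables to zero off this event.

## 5. The most favorable configurations for subquadratically many caps.

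Take $k=1$. Given $B$, call a point $p$ *bad* if $f(B+d_p)>t$. Let $h_\pm(r)$ be the fraction of positions $i$ for which $(i,\pm,r)$ is bad. By (8) these functions are nonincreasing. Also
$$\mu=\prod_\pm\prod_{j=0}^{J-1}\big(1-h_\pm(s+j)\big),\qquad\sigma=\exp\Big(-\int_0^J(h_++h_-)\Big).\tag{10}$$
Note that $\Theta(\cdot,s)$ is nondecreasing and 1-Lipschitz, because $s\le1$.

**Lemma 5.1.** *Let $h_\pm:(0,J]\to[0,1]$ be nonincreasing with $h_+(0+)+h_-(0+)\le\beta$, and define $\mu,\sigma$ by (10). Then $\mu\le e^2\sigma$ and $|\mu-\sigma|\le\Theta(\beta,s)$.*

**Proof.** For $h=h_\pm$, monotonicity gives
$$s\,h(s)+\sum_{j=1}^{J-1}h(s+j)\ \le\ \int_0^Jh\ \le\ s\,h(0+)+\sum_{j=0}^{J-1}h(s+j).\tag{11}$$
The upper bound and $1-x\le e^{-x}$ yield $\sigma\ge e^{-s\min(\beta,2)}\mu$. Hence $\mu\le e^2\sigma$ and $\mu-\sigma\le\Theta(\beta,s)$.

For the other direction put $x=h_+(s)+h_-(s)\le\beta$. If $x\ge1$, then $\sigma\le e^{-s}\le\Theta(\beta,s)$. Suppose that $x<1$. List the values $h_\pm(s+j)$, $j\ge1$, as $g_1,g_2,\dots$, each at most $x$. By (11),
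$$\sigma\le S\prod_le^{-g_l},\qquad\mu\ge P\prod_l(1-g_l),$$
where $S=\max(e^{-sx},1-x/2)$ and $P=1-x$. Observe that $P/S\le1-x/2$.

For $0\le g\le x$, replacing $(S,P)$ by $(Se^{-g},P(1-g))$ does not increase $P/S$. It changes $S-P$ by
$$Pg-S(1-e^{-g})\le Sg(1-x/2)-Sg(1-g/2)\le0.$$
Inserting the factors one at a time, we obtain
$$\sigma-\mu\le\max\{e^{-sx}-1+x,\ x/2\}\le\Theta(x,s)\le\Theta(\beta,s).$$
The middle inequality holds because $x/2$ is the average of the two entries defining $\Theta(x,s)$. $\square$

When $m<2q$, we must still show that a halfspace cannot usefully constrain more than one position.

**Lemma 5.2.** *Let $m\le2q$ and $t=\pm\epsilon$, fix $N>1/s$, and put $\beta=h_+(1/N)+h_-(1/N)$. Then*
$$\mathrm E\big[\sigma\,(\beta-m/q)_+\big]\le2/N+o(1).$$

**Proof.** Let $L_\pm$ be the set of positions $i$ such that $\pm w_{ai}>3/4$ for some $a$. A unit vector has at most one component exceeding $3/4$ in absolute value, so $|L_+|+|L_-|\le m$. Put
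$$\theta=(\log q)^{-1/8},\qquad\Delta=u(1/N)-u(2N)=O\big((\log q)^{-1/2}\big).$$

Consider a position $i\notin L_+$ such that $(i,+,1/N)$ is bad but $(i,+,N)$ is not. Choose the first $a$ for which
$$\sum_{l\ne i}w_{al}B_l+w_{ai}u(N)\ \le\ t_a+t\ <\ \sum_{l\ne i}w_{al}B_l+w_{ai}u(1/N).\tag{12}$$
Necessarily $0<w_{ai}\le3/4$. Let $q\nu_1$ be the number of these positions with $w_{ai}\ge\theta$, and $q\nu_2$ the number with $w_{ai}<\theta$. Then
$$h_+(1/N)\le|L_+|/q+\nu_1+\nu_2+h_+(N).\tag{13}$$

At most $m/\theta^2$ pairs $(a,i)$ satisfy $\theta\le w_{ai}\le3/4$. For each of them, the sum over $l\ne i$ in (12) is log-concave, with variance at least $1/4$ for large $q$. A log-concave density is bounded by the reciprocal of its standard deviation ([LV], Lemma 5.5). So (12) has probability at most $2\Delta$, and
$$\mathrm E\nu_1\le\frac{2m\Delta}{q\theta^2}=o(1).$$

If $i$ is counted by $\nu_2$, then every point $p=(i,+,r)$ with $N\le r\le2N$ satisfies $t-\theta\Delta\le f(B+d_p)\le t$. Given $B$, the process $\xi$ contains such a point and no bad point with probability $\sigma(1-e^{-N\nu_2})\ge\sigma\nu_2/2$. By (9),
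$$\mathrm E[\sigma\nu_2]\le2\Pr[t-\theta\Delta\le F(\xi)\le t]=o(1).$$

Finally, $\sigma\le e^{-Nh_+(N)}$, so $\sigma h_+(N)\le1/N$. Insert these three bounds in (13) and add the corresponding estimate for $h_-$. $\square$

**Proof of Theorem 1.1.** By (6) and Propositions 3.1, 3.2 and 4.2, it suffices to show that $\mathrm E|\mu-\sigma|\le\Theta(\alpha,s)+o(1)$. If $\alpha\ge2$, this is Lemma 5.1 with $\beta=2$.

If $\alpha<2$, take $N$ and $\beta$ as in Lemma 5.2. Replacing $h_\pm$ by $\min(h_\pm,h_\pm(1/N))$ leaves $\mu$ unchanged and changes $\sigma$ by at most $2/N$. Lemma 5.1 therefore gives both $|\mu-\sigma|\le\Theta(\beta,s)+2/N$ and $|\mu-\sigma|\le e^2\sigma$. Hence
$$|\mu-\sigma|\le\Theta(m/q,s)+2/N+\min\{(\beta-m/q)_+,\ e^2\sigma\}.$$
Bound the minimum by the geometric mean. Jensen's inequality and Lemma 5.2 then give
$$\mathrm E|\mu-\sigma|\le\Theta(\alpha,s)+2/N+e\sqrt{2/N}+o(1).$$
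Since $N$ can be arbitrarily large, the theorem follows. $\square$

## 6. Polynomially many caps.

The next two propositions together prove Theorem 1.2.

**Proposition 6.1.** *For fixed $k\ge1$, $\limsup D_{q^k}(y^1)\le1-(k+1)^{-6}$.*

**Proof.** Apply §4 with $s=1$, and fix $B$ with $f(B)\le t$. Let $\xi_\lambda$ be defined like $\xi$ but with rate $\lambda$, and put $P_\lambda=\Pr[F(\xi_\lambda)\le t\mid B]$. Thus $P_1=\sigma$. The event $F\le t$ is defined by forbidding certain sets of at most $k$ points, so Proposition A.1 in the Appendix applies.

For each sign, the depths in $\xi_\lambda$ are those $\Gamma_j/\lambda$ that lie in $(0,J]$, and the depths in $\zeta$ are $1,\dots,J$. Couple the two collections by giving their $j$th points of each sign the same position. The depths of $\xi_\lambda$ remain independent of $\zeta$.

First take $\lambda=k/(k+1)$. The ballot theorem [Ta] states that $\Pr[\Gamma_j\ge\lambda j\text{ for all }j]=1-\lambda$. If this event occurs for both signs, then $F(\xi_\lambda)\le F(\zeta)$ by (8). Thus $P_\lambda\ge\mu/(k+1)^2$. Since $\lambda^{-k}\le3$, Proposition A.1 gives $\sigma\ge\mu^3/(k+1)^6$. Therefore
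$$\mu-\sigma\le\mu-\frac{\mu^3}{(k+1)^6}\le1-(k+1)^{-6}.$$

Next take $\lambda=(k+1)/k$. Then $\rho=\Pr[\Gamma_j\le\lambda j\text{ for all }j]$ is the survival probability of a branching process with Poisson$(\lambda)$ offspring. It is positive and satisfies $\rho=1-e^{-\lambda\rho}\ge\lambda\rho/(1+\lambda\rho)$, whence $\rho\ge1/(k+1)$. By (8), $1-P_\lambda\ge(1-\mu)/(k+1)^2$. Proposition A.1 now gives
$$1-\sigma\ge\frac{1-\mu}{3(k+1)^2},\qquad\text{so}\qquad\sigma-\mu\le1-\frac1{3(k+1)^2}\le1-(k+1)^{-6}.$$
Proposition 4.2 completes the proof. $\square$

**Proposition 6.2.** *There are absolute constants $c,C>0$ such that $\liminf D^*_{q^k}\ge1-Ck^{-c}$ for every fixed $k\ge1$.*

**Proof.** Let $b$ be a large integer, fixed below independently of $k$. Put $n_i=b^{2i}$ for $1\le i\le L$, where $L$ is maximal subject to $n_L\le k$. By adjusting $C$ we may assume $L\ge1$.

In Rényi's representation, the variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponentials. Because $\Gamma_j/j\to1$, the variable $-\log\Gamma_l$ equals a constant plus $\sum_{j\ge l}(E_j-1)/j$. By (5), there are increasing affine functions $V_i^q$ of $T_{n_i}$ such that $(V_i^q(U))_{i\le L}$ converges in distribution to $(V_i)_{i\le L}$, where
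$$V_i=\sum_{j\ge1}a_{ij}(E_j-1),\qquad a_{ij}=\frac{\min(1,n_i/j)}{\sqrt{n_i}}.$$
We claim that, for an absolute $c'>0$ and every $I\subseteq\{1,\dots,L\}$,
$$\Pr\Big[\sum_{i\in I}V_i\ge|I|\Big]\le e^{-|I|/64},\qquad\Pr[V_i\le1\text{ for all }i\in I]\le2e^{-c'|I|}.\tag{14}$$

Write $a_{ij}=g_{ij}/\sqrt j$, where $g_{ij}=\min(j/n_i,n_i/j)^{1/2}$. Direct summation gives
$$\sum_ig_{ij}\le4,\qquad\sum_jg_{ij}/j\le4,\qquad\sum_ia_{ij}\le2/b.$$
Hence $\sum_j(\sum_{i\in I}a_{ij})^2\le16|I|$. Also $\mathrm Ee^{x(E_j-1)}\le e^{x^2}$ for $|x|\le1/2$. The exponential Markov inequality with parameter $1/32$ proves the first part of (14).

For the second part, split $V_i=W_i+R_i$, where $W_i$ contains the terms with $n_i/b<j\le n_ib$. The $W_i$ are independent, with variances in $[1/2,2]$ and coefficients at most $1/b$. By the Berry–Esseen theorem, $\Pr[W_i>2]\ge p_0:=\bar\Phi(3)$ when $b$ is large. So, except with probability $e^{-p_0|I|/8}$, at least $p_0|I|/2$ indices $i\in I$ have $W_i>2$. If also $V_i\le1$ throughout $I$, then $R_i\le-1$ at each of these indices.

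The sum of $g_{ij}/j$ over the terms of $R_i$ is at most $4/\sqrt b$. The preceding exponential estimate, now with parameter $\sqrt b/32$, gives
$$\Pr\Big[\sum_{i\in I'}R_i\le-|I'|\Big]\le e^{-\sqrt b\,|I'|/64}$$
for each $I'\subseteq I$. Summed over all $I'$ with $|I'|\ge p_0|I|/2$, this is at most $2^{|I|}e^{-\sqrt b\,p_0|I|/128}$. Fix $b$ so that this bound is at most $e^{-|I|}$. Then (14) follows.

Now let $y$ be any configuration, scaled so that $\|y\|=\sqrt q$. There are two cases.

If $I=\{i\mid V_i^q(y)\ge1\}$ has at least $L/2$ elements, then $K=\{\sum_{i\in I}V_i^q<|I|\}$ never contains $X$. Up to an additive constant, the defining function is a combination of the $n_L$ largest components with nonnegative nonincreasing weights. By the rearrangement inequality it is a maximum of at most $q^k$ affine functions. So $K\in\mathcal K_{q^k}$.

Otherwise $I=\{i\mid V_i^q(y)<1\}$ has at least $L/2$ elements. Then $K=\{V_i^q\le1\text{ for all }i\in I\}$ always contains $X$, and it uses at most $\sum_i\binom q{n_i}\le q^k$ halfspaces.

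Only finitely many sets $I$ occur. Hence (14) gives, uniformly in $y$,
$$D_{q^k}(y)\ge1-\max\{e^{-L/128},\,2e^{-c'L/2}\}-o(1).$$
Since $L\ge\log k/(2\log b)-1$, the proposition follows. $\square$

## 7. Concluding remarks.

Table 1 compares the normal configuration of [P1] with the most favorable one.

| Number of caps | $\lim D_m(y^1)$ | $\lim D_m^*$ | Optimal $s$ |
|---|---|---|---|
| $m=o(q)$ | $0$ | $0$ | any $s\in(0,1]$ |
| $m\sim q$ | $1-e^{-1}\approx.632$ | $1/2$ | $\log2\approx.693$ |
| $2q\le m\le q^{2-\gamma}$ | $1-e^{-2}\approx.865$ | $\kappa\approx.618$ | $-\log\kappa\approx.481$ |

*Table 1: Limiting discrepancies, from Theorem 1.1.*

In the last row, the limits are already achieved by the coordinate caps of §3. Against these configurations, $q^{2-\gamma}$ caps in arbitrary directions do asymptotically no better than $2q$ coordinate caps. Two questions remain.

*Question 3: What is the exact exponent of $k$ in Theorem 1.2?*

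The restriction to intersections or unions is essential in that theorem. A union of $q$ thin slabs about the possible values of $X_1$ separates any configuration from the sphere almost perfectly, and it is a Boolean combination of only $2q$ caps.

*Question 4: Is there a sequence of configurations that is asymptotically uniform on all Boolean combinations of $o(q)$ caps?*

## Appendix. Poisson processes with small forbidden sets.

The first inequality below is a Poisson analogue of Traxler's bound on the influence of variables in a conjunctive normal form [Tr]. Its proof adapts the random-order argument of Paturi, Pudlák and Zane [PPZ].

**Proposition A.1.** *Let $\xi_\lambda$ be a Poisson process with intensity $\lambda\nu$, where $\nu$ is a finite nonatomic measure. Forbid a measurable family of nonempty sets, each of at most $k$ points, and let $P_\lambda$ be the probability that $\xi_\lambda$ contains none of them. Then*
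$$P_1\ge P_\lambda^{\,\lambda^{-k}}\quad(0<\lambda\le1),\qquad1-P_1\ge\lambda^{-k}(1-P_\lambda)\quad(\lambda\ge1).$$

**Proof.** For $\lambda\ge1$, obtain $\xi_1$ by retaining each point of $\xi_\lambda$ with probability $1/\lambda$. A given forbidden subset survives with probability at least $\lambda^{-k}$. This proves the second inequality.

For the first, regard $\lambda$ as time, with points arriving at rate $\nu$. Call a collection *good* if it contains no forbidden set. For good $\omega$ put
$$\Lambda(\omega)=\nu\{p\mid\omega\cup\{p\}\text{ is not good}\}.$$
This is the bounded rate at which goodness is lost. Consequently $\psi(\lambda)=-\log P_\lambda$ satisfies $\psi'(\lambda)=\mathrm E[\Lambda(\xi_\lambda)\mid\xi_\lambda\text{ good}]$, and
$$1\{\xi_\lambda\text{ good}\}\exp\int_0^\lambda\Lambda(\xi_r)\,dr$$
is a martingale with mean one. Jensen's inequality gives
$$\psi(\lambda)\ge\int_0^\lambda\mathrm E[\Lambda(\xi_r)\mid\xi_\lambda\text{ good}]\,dr.$$

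Given $\xi_\lambda$, the arrival times are independent and uniform on $[0,\lambda]$. Any point counted by $\Lambda(\xi_\lambda)$ completes a forbidden set together with at most $k-1$ points of $\xi_\lambda$. All of these have arrived by time $r$ with probability at least $(r/\lambda)^{k-1}$. Therefore
$$\psi(\lambda)\ge\psi'(\lambda)\int_0^\lambda(r/\lambda)^{k-1}dr=\frac{\lambda\psi'(\lambda)}k.$$
Thus $\psi(\lambda)/\lambda^k$ is nonincreasing, which is the first inequality. $\square$
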